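# The Largest Values of the Generalized Variance: A Limit Law and an Integral Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $|\mathbf S_n|$ be the squared determinant of the $n\times n$ corner of one infinite array of i.i.d. real variables with mean zero, variance one and all moments finite. It is shown that $N^{-1}(\log N)^{3/2}\max_{n\le N}|\mathbf S_n|/n!$ converges in distribution to a mixture of Fréchet laws. The limit depends on the law of the entries only through the fourth moment. An integral test, the same for all these laws, decides for which nondecreasing $h$ the inequality $|\mathbf S_n|>(n+1)!\,h(n)/\sqrt{\log n}$ holds infinitely often. The proofs rest on an approximation in mean by products of independent beta and lognormal variables.

*Key words and phrases:* generalized variance, random determinant, integral test, logarithmically correlated field, critical multiplicative chaos.

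## 1. Introduction

Let $X_{ij}$, $i,j=1,2,\dots$, be i.i.d. real random variables with

$$EX_{ij}=0,\qquad EX_{ij}^2=1,\qquad E|X_{ij}|^q<\infty\quad\text{for every }q. \tag{1.1}$$

Let $\mathbf S_n$ be the $n\times n$ matrix with elements $\sum_{j\le n}X_{aj}X_{bj}$. Apart from a factor $n^n$, its determinant is the generalized variance of a sample whose size equals its dimension. Set

$$W_n=|\mathbf S_n|/n!,\qquad L_n=\log\{|\mathbf S_n|/(n-1)!\}. \tag{1.2}$$

For normal entries, Jonsson [18, Theorem 5.1a] proved that $L_n/\sqrt{2\log n}$ is asymptotically $N(0,1)$. His limit theorem for the distribution function of the eigenvalues holds with probability 1, but his results on the generalized variance hold in distribution or in probability. We ask how good an upper bound for $L_n$ can be when it has to hold for all $n$ at once.

The scale $\sqrt{\log n}$ then fails. We show that under (1.1), almost surely,

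$$L_n>2\log n-\tfrac12\log\log n+2\log\log\log n\quad\text{infinitely often},$$

and that the last coefficient cannot be increased. This is a case of an exact integral test (Theorem 2.2). We also find the limit distribution of $\max_{n\le N}W_n$ (Theorem 2.1). We know of no published form of either theorem, even for normal entries.

The central limit theorem for $L_n$ was extended to other entries by Nguyen and Vu [21] and by Bao, Pan and Zhou [6]. Liu, Shao, Shi and Xu [20] obtained sharp moment conditions and rates. Rouault [24] studied the determinant as a process in the dimension, for a given sample size. Dumitriu and Paquette [14] found logarithmically correlated Gaussian limits for overlapping Wishart matrices. Closest to our setting, Cipolloni, Erdős and Kolupaiev [11] found such a limit for the log-determinants of nested non-Hermitian matrices. Limits of this kind do not determine the extreme values. Almost sure envelopes for nested matrices are known for the largest eigenvalue (Paquette and Zeitouni [23a], Bao et al. [5]).

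Theorem 2.1 is an analogue of the conjecture of Fyodorov, Hiary and Keating [16] on the maximum of a characteristic polynomial, with the size of the matrix in place of the spectral parameter. For that problem, see [23b] for the limit law in the circular ensembles, [7, 12a] for the leading term with general independent entries, and [10, 12b] for the related chaos measures. Limit laws for maxima of Gaussian fields are given in [8, 13]. They do not apply here, since the field $\log W_n$ is not Gaussian at short distances.

Several ideas are borrowed. The independent factors are suggested by the recursive residuals of Brown, Durbin and Evans [9], and they are arranged in the cones of Bacry and Muzy [3]. Barriers, size-biasing and the separation of coarse and fine scales come from the study of branching random walks and the free field [1, 8]. Hu [17] gives integral tests for branching random walks. The mixing variable is a derivative martingale limit in the sense of Lalley and Sellke [19] and Duplantier, Rhodes, Sheffield and Vargas [15], and Section 5 adapts their truncation argument.

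*Notations.* We write $x_+=\max(x,0)$ and $\kappa=EX_{11}^4-3\ge-2$. The $\sigma$-field of the first $i$ rows is $\mathcal F_i$. The letters $c,C$ denote positive constants, which may depend on the law of the entries and on parameters declared fixed. For a vector $\mathbf x$ of entries of one row we use the inequalities (see [4, Lemma B.26])

$$\|\mathbf x^TA\mathbf x-\operatorname{tr}A\|_q\le C_q\|A\|_{HS},\qquad \|\mathbf b^T\mathbf x\|_q\le C_q|\mathbf b|. \tag{1.3}$$

## 2. Limit Theorems for the Largest Values

Let $\mathcal W$ be Gaussian white noise on $\{(u,v):0<u<v\}$ with variance measure

$$\Big(\frac2{(v-u)^2}+\frac\kappa{v^2}\Big)\,du\,dv. \tag{2.1}$$

The density lies between $0$ and $C(v-u)^{-2}$. For $s\ge0$ and $0<x\le1$, take a continuous version of

$$G_s(x)=\mathcal W\{u\le x\le v,\ v-u\ge e^{-s}\},$$

and denote its variance by $\sigma_s^2(x)$. As $s\to\infty$, the covariance at $x<y$ tends to $-2\log(1-x/y)+\kappa x/y$. Set

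$$M_s=e^{G_s-\sigma_s^2/2},\qquad B_s=\sigma_s^2-G_s,\qquad Z=\lim_{\delta\downarrow0}\ \lim_{r\to\infty}\int_\delta^1B_r(x)_+M_r(x)\,dx, \tag{2.2}$$

the inner limit being in probability.

**THEOREM 2.1.** *The limit $Z$ exists, and $0<Z<\infty$ almost surely. There is an absolute constant $c_*>0$ such that, under (1.1), for every $\lambda>0$,*

$$\lim_{N\to\infty}P\Big(\max_{n\le N}W_n\le\frac{\lambda N}{(\log N)^{3/2}}\Big)=E\,e^{-c_*Z/\lambda}.$$

**THEOREM 2.2.** *Assume (1.1), and let $h$ be positive and nondecreasing. Then*

$$P\Big(|\mathbf S_n|>\frac{(n+1)!\,h(n)}{\sqrt{\log n}}\ \text{ infinitely often}\Big)$$

*is $0$ if the series*

$$\sum_{n\ge3}\frac{\log\log n}{n\,h(n)\log n} \tag{2.3}$$

*converges, and $1$ if it diverges.*

The choice $h(n)=(\log\log n)^b$ gives convergence exactly for $b>2$.

**COROLLARY 2.1.** *Under (1.1), almost surely,*

$$\limsup_{n\to\infty}\frac{L_n-2\log n+\frac12\log\log n}{\log\log\log n}=2.$$

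*Remark 2.1.* Neither a density nor symmetry is assumed. In particular, the theorems cover the leading principal minors of a random $\pm1$ matrix. The constant $c_*$ is obtained as a limit, and we have no closed form for it. Small values of $|\mathbf S_n|$ are not considered.

Both theorems are proved in Section 6, from the results of the next three sections.

## 3. Reduction to Independent Factors

For each $i\in\mathbb Z$, take an independent sequence of i.i.d. $N(0,1)$ variables, independent of $\mathcal W$. Let $\chi_i(d)$ be the mean of its first $d$ squares. For $j\ge i$ put

$$\rho_{ij}=\chi_i(d)/\chi_i(d+1),\qquad d=j-i+1.$$

By the usual relations between beta and gamma variables, the $\rho_{ij}$ are independent, and $d\rho_{ij}/(d+1)$ has the $\beta(d/2,1/2)$ law. Thus $E\rho_{ij}=1$ and $\operatorname{Var}\rho_{ij}=2/(d(d+3))$. For integers $0\le k\le t$ define

$$U_{k,t}(n)=\prod\{\rho_{ij}:\ i\le n\le j,\ 2^k\le j-i+1<2^t\},\qquad U_t=U_{0,t}. \tag{3.1}$$

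Given a large $N$, put $\tau=\log N$. Choose the integer $t$ so that

$$D=2^t=Ne^{-r},\qquad \tau^{1/10}\le r<\tau^{1/10}+\log2. \tag{3.2}$$

A quantity is *negligible* if it is $O(t^{-A})$ for every $A$. Note that $t\log2\sim\tau$. The symbol $\epsilon_*$ denotes a negligible quantity, which may change from line to line.

The model for $W_n$ is

$$\widetilde W_n=U_t(n)\,M_r(n/N). \tag{3.3}$$

The *$i$th model row* consists of $\chi_i$ and the noise on the strip $(i-1)/N<u\le i/N$.

**THEOREM 3.1.** *Assume (1.1) and fix $0<\delta<1$. For each large $N$, the first $N$ rows of the array and of the model can be constructed on one probability space so that*

(i) *the $i$th row of either kind is independent of the collection of all earlier rows of both kinds;*

(ii) $\max_{\delta N<n\le N}E|W_n-\widetilde W_n|$ *is negligible.*

Two lemmas will be needed.

**LEMMA 3.1.** *Let $p<n$. Let $P$ be the orthogonal projection on a subspace of the kernel of $\mathbf X=(X_{ij})_{i\le p,\,j\le n}$. For a fixed unit vector $\mathbf e$ and every $A$,*

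$$\mathbf e^TP\mathbf e\le (n-p)/n+Cn^{-1/12}$$

*outside an event of probability at most $C_An^{-A}$.*

*Proof.* Put $\eta=n^{5/6}$ and $H=\eta(\mathbf X^T\mathbf X+\eta)^{-1}$, so that $P\le H\le I$. Define $H_j$ in the same way without the $j$th row $\mathbf x_j$. Then

$$H_j-H=\frac{H_j\mathbf x_j\mathbf x_j^TH_j}{\eta+\mathbf x_j^TH_j\mathbf x_j},\qquad I-H=\sum_{j\le p}\frac{\mathbf x_j\mathbf x_j^TH_j}{\eta+\mathbf x_j^TH_j\mathbf x_j}.$$

The first identity gives $\|\mathbf e^T(H_j-H)\mathbf e\|_q\le C_q/\eta$ and $0\le\operatorname{tr}(H_j-H)\le1$. By Burkholder's inequality, $\mathbf e^TH\mathbf e$ and $\operatorname{tr}H$ differ from their means by $O(n^{-1/3})$ and $O(n^{1/2})$, respectively, in every $L^q$.

Put $m=E\operatorname{tr}H/n$. By (1.3), $\mathbf x_j^TH_j\mathbf x_j=nm+O(n^{1/2})$ in $L^q$. The second identity now yields

$$\Big(1+\frac p{\eta+nm}\Big)E\,\mathbf e^TH\mathbf e=1+O(n^{3/2}\eta^{-2})=1+O(n^{-1/6}).$$

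Averaging over a basis gives the same equation with $m$ in place of $E\,\mathbf e^TH\mathbf e$. Hence $E\,\mathbf e^TH\mathbf e=m+O(n^{-1/6})$. Multiplying the equation for $m$ by $m+\eta/n$, we get $m\{m-(n-p)/n\}=O(n^{-1/6})$. Thus $m\le(n-p)/n+Cn^{-1/12}$, and Markov's inequality completes the proof. ∎

Embed $\mathbb R^n$ in $\mathbb R^{n+1}$ by appending a zero. For fixed $i$, the kernels of the $(i-1)\times n$ corners increase with $n$ and have dimension at least

$$d=d_n=n-i+1.$$

Choose, $\mathcal F_{i-1}$-measurably, increasing subspaces of these kernels of dimension exactly $d$. Let $P_{i,n}$ be the corresponding projections. The base-times-height formula gives

$$W_n=\prod_{i\le n}\xi_{i,n},\qquad \xi_{i,n}=|P_{i,n}\mathbf x_i|^2/d. \tag{3.4}$$

This also holds for a singular matrix, since its first dependent row gives a zero factor.

The model has the analogous factorization, for $n>D$,

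$$\widetilde W_n=\prod_{i\le n}\tilde\xi_{i,n},\qquad \tilde\xi_{i,n}=\beta_i(d)\exp(\gamma_{i,n}-\tfrac12\operatorname{Var}\gamma_{i,n}).$$

Here $\beta_i(d)=\chi_i(d\wedge D)/\chi_i(D)$, and $\gamma_{i,n}$ is the noise of the part of the $i$th strip where $v\ge\max(n/N,u+D/N)$. The variable $\gamma_{i,n}$ is the same for all $d\le D$. Integration of (2.1) gives

$$\operatorname{Cov}(\gamma_{i,n},\gamma_{i,m})=2/d_m+\kappa/m+O(d_m^{-2}),\qquad D\le d_n\le d_m. \tag{3.5}$$

Fix $i\le N$ and drop it from the notation. Let $\mathcal N=\{n\ge i:\delta N<n\le2N\}$. Call the past *good* if

$$\mathbf e^TP_n\mathbf e\le d/n+N^{-1/13}\qquad(n\in\mathcal N) \tag{3.6}$$

for every coordinate vector $\mathbf e$ and every $\mathbf e=m^{-1/2}\mathbf 1_{[1,m]}$, $m\le2N$. By Lemma 3.1, this fails with probability $O(N^{-A})$ for every $A$.

**LEMMA 3.2.** *Put $\varepsilon=\exp\{-(\log\tau)^2\}$. Given a good past, the row and the model row can be coupled so that $E(\xi_n-\tilde\xi_n)^2\le C\varepsilon^{1/2}/d$ for all $n\in\mathcal N$.*

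*Proof.* (1) *Reduction to a grid.* The variables $\zeta_n=\sqrt d(\xi_n-1)$ and $\tilde\zeta_n=\sqrt d(\tilde\xi_n-1)$ are bounded in $L^4$. For the first this follows from (1.3). For the second, use $\beta(d)=E(\chi(d)\mid\beta(d))$, $d\le D$.

If $d_n\le d_m\le(1+\varepsilon)d_n$, then

$$\|\zeta_n-\zeta_m\|_2+\|\tilde\zeta_n-\tilde\zeta_m\|_2\le C\sqrt\varepsilon.$$

Indeed, $\|P_n/\sqrt{d_n}-P_m/\sqrt{d_m}\|_{HS}^2\le\varepsilon$. Also, $\tilde\xi_n/\tilde\xi_m$ is independent of $\tilde\xi_m$, with mean 1 and variance $O(\varepsilon/d_n)$. It therefore suffices to treat a grid of $k\le C\tau/\varepsilon$ indices. We include the index with $d=D$ if it belongs to $\mathcal N$.

For random vectors indexed by the grid, write $Y\approx Y'$ if

$$|Ef(Y)-Ef(Y')|\le Ck^Ce^{-cr}$$

for all $f$ whose partial derivatives of orders 1, 2 and 3 are bounded by 1. This holds, in particular, if the coordinates differ by $O(e^{-cr})$ in $L^2$.

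Suppose that $\zeta\approx\tilde\zeta$. Mollifying indicators at scale $\varepsilon$ shows that their Prokhorov distance, for the maximum norm, is $O(\varepsilon)$. By Strassen's theorem [25], they can be coupled to differ by $O(\varepsilon)$ outside an event of probability $O(\varepsilon)$. The $L^4$ bounds then give the lemma. It remains to prove that $\zeta\approx\tilde\zeta$.

(2) *Passage to normal variables.* By (3.6),

$$\sum_{a\le n}\{P_n(a,a)-d/n\}^2=\sum_aP_n(a,a)^2-d^2/n\le dN^{-1/13}. \tag{3.7}$$

Consequently

$$\zeta_n\approx\frac1{\sqrt d}\sum_{a\ne b}P_n(a,b)x_ax_b+\frac{\sqrt d}n\sum_{a\le n}(x_a^2-1).$$

Following Lindeberg, replace the pairs $(x_a,x_a^2-1)$ one at a time by independent centred normal pairs $(g_a,z_a)$ with the same covariance matrix. The vector is affine in each pair. Its coefficients are independent of that pair and have $L^3$ norms $O((P_n(a,a)/d)^{1/2})$ and $O(N^{-1/2})$. By Taylor's formula and (3.6), the total error is at most

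$$Ck^3\max_n\sum_a\{(P_n(a,a)/d)^{3/2}+N^{-3/2}\}\le Ck^3N^{-1/26}.$$

The replacement preserves covariances. The process $\chi(d)=|P_n\mathbf g|^2/d$ has the law of $\chi_i$. Using (3.7) again, we obtain

$$\zeta_n\approx\sqrt d\Big\{\chi(d)-1+\frac1n\sum_{a\le n}(z_a-g_a^2+1)\Big\}. \tag{3.8}$$

(3) *Separation of the beta part.* Write $z_a=\mu_3g_a+z_a'$, with $\mathbf z'$ independent of $\mathbf g$. Let $\Pi$ be the projection $P_n$ with $d=D$. If this index is not in $\mathcal N$, then all $d$ exceed $D$, and we take $\Pi=0$. Put $\mathbf g'=(I-\Pi)\mathbf g$ and, for $d\ge D$,

$$\Gamma_n=\chi(d)-1+\frac1n\sum_{a\le n}(\mu_3g_a'+z_a'-g_a'^2+Eg_a'^2).$$

Then $\sqrt d\,\Gamma_n$ differs from the right side of (3.8) by $O(e^{-r/2})$ in $L^2$. For the linear term this follows from (3.6) applied to $\Pi$. The matrix of the form $\sum_{a\le n}g_a^2$ changes by a matrix of rank at most $2D$ and norm at most 1, so (1.3) controls the quadratic term.

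For $d<D$, give $\Gamma_n$ its value at $d=D$. For these $d$, the terms involving a sum over $a$ contribute $O(\sqrt{D/N})$ in $L^2$. Hence, on the whole grid,

$$\zeta_n\approx\sqrt d\,\{\beta(d)(1+\Gamma_n)-1\}. \tag{3.9}$$

The ratios $\beta(d)$ depend only on the direction of $\Pi\mathbf g$, while $\Gamma$ depends only on $|\Pi\mathbf g|$, $\mathbf g'$ and $\mathbf z'$. So $\beta$ and $\Gamma$ are independent.

(4) *Normal approximation of $\Gamma$.* For $d\ge D$, write $Y_n=\sqrt d\,\Gamma_n$ as $\mathbf y^TA_n\mathbf y-\operatorname{tr}A_n+\mathbf b_n^T\mathbf y$, with $\mathbf y$ standard normal. Here $\|A_n\|_{HS}+|\mathbf b_n|\le C$ and $\|A_n\|\le CD^{-1/2}$. For any centred normal vector $Y'$, Gaussian interpolation [22, proof of Theorem 6.1.2] gives

$$|Ef(Y)-Ef(Y')|\le\tfrac12\max_{n,m}\|\partial_n\partial_mf\|_\infty\sum_{n,m}E\big|(2A_n\mathbf y+\mathbf b_n)^T(A_m\mathbf y+\mathbf b_m)-EY_n'Y_m'\big|.$$

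The scalar product has variance $O(1/D)$ and mean $EY_nY_m$. By steps (2) and (3), this mean is within $O(e^{-cr})$ of $E\zeta_n\zeta_m$. For $n\le m$, (3.7) gives

$$E\zeta_n\zeta_m=\frac{2d_n+\kappa\sum_aP_n(a,a)P_m(a,a)}{\sqrt{d_nd_m}}=\sqrt{d_nd_m}\Big(\frac2{d_m}+\frac\kappa m\Big)+O(N^{-1/26}).$$

In view of (3.5), we take $Y_n'=\sqrt d\,\gamma_n$. Apply the inequality conditionally on $\beta$, and use $E\max\beta(d)^2\le Ck$. It follows that $\Gamma_n$ may be replaced by $\gamma_n$ in (3.9). Finally, $1+\gamma_n$ differs from $\exp(\gamma_n-\frac12\operatorname{Var}\gamma_n)$ by $O(1/(d\vee D))$ in $L^2$. Thus $\zeta\approx\tilde\zeta$. ∎

*Proof of Theorem 3.1.* Construct the rows successively. When the past is good, use a measurable choice of the coupling in Lemma 3.2. Otherwise take the two rows independent. This gives (i).

We have

$$(\sqrt\xi-\tilde\xi^{1/2})^2\le2(\xi-\tilde\xi)^2+|\xi-\tilde\xi|\,1\{\tilde\xi<\tfrac12\},\qquad P(\tilde\xi_{i,n}<\tfrac12)\le C/d.$$

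Both factors have conditional mean 1. Hence the conditional mean of $1-(\xi_{i,n}\tilde\xi_{i,n})^{1/2}$ lies in $[0,1]$, and it is at most $C\varepsilon^{1/4}/d$ when the past is good.

Let $R_i=\prod_{j<i}(\xi_{j,n}\tilde\xi_{j,n})^{1/2}$, so that $ER_i\le1$. Since $E\prod_{j<i}\tilde\xi_{j,n}^2\le N^C$, Hölder's inequality gives $E(R_i;\text{past not good})=O(N^{-2})$. Summing the telescoping series,

$$1-E(W_n\widetilde W_n)^{1/2}\le C\varepsilon^{1/4}\tau+C/N.$$

By Schwarz's inequality, $(E|W_n-\widetilde W_n|)^2\le8\{1-E(W_n\widetilde W_n)^{1/2}\}$. This proves (ii). ∎

## 4. Large Values of Products of Beta Variables

This section concerns only the stationary fields (3.1), with $t$ any large integer. Put

$$\nu(t)=\lceil(\log t)^2\rceil,\qquad w(t)=2^{t-\nu(t)},\qquad \Delta=(\log t)^3.$$

Let $I_1,I_2,\dots$ be finitely many consecutive intervals of $w(t)$ integers, called *windows*. Given real numbers $y_j$, set

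$$\mathcal E=\bigcup_j\Big\{\max_{I_j}U_t>2^te^{y_j}\Big\},\qquad m_j=2^{-\nu(t)}e^{-y_j},\qquad m=\sum_jm_j.$$

**THEOREM 4.1.** *There is an absolute constant $c_*>0$ with the following property. Uniformly in the number of windows and in the $y_j$,*

$$-\epsilon_*m\le P(\mathcal E)-(1-e^{-\Lambda^-})\le\Lambda^+-\Lambda^-+\epsilon_*m, \tag{4.1}$$

*where the numbers $0\le\Lambda^-\le\Lambda^+$ satisfy*

$$\Lambda^+\le\frac{c_*+o(1)}{(t\log2)^{3/2}}\sum_jm_j(y_j+2\Delta)_+,\qquad \Lambda^-\ge\frac{c_*-o(1)}{(t\log2)^{3/2}}\sum_{y_j\le t^{1/4}}m_j(y_j-2\Delta)_+. \tag{4.2}$$

The plan is to express $P(\mathcal E)$ through the tail of the maximum at a much smaller scale. Comparing different scales will then produce the constant.

We begin with some preliminaries. For $k\le l\le t$, the fields $U_{k,l}$ and $U_{l,t}$ are independent, have mean 1, and have product $U_{k,t}$. The restrictions of $U_{k,l}$ to two sets at distance at least $2^l$ are independent. Also

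$$EU_{k,t}(n)^2=\prod_{2^k\le d<2^t}\Big(1+\frac2{d(d+3)}\Big)^d\le4^{t-k}. \tag{4.3}$$

Put $V_k(n)=\log\{2^{k-t}U_{k,t}(n)\}$, so that $V_t=0$. For a given $n$, let $dQ=U_t(n)\,dP$.

**LEMMA 4.1.** (i) *If $J$ is an interval of at most $2^k$ integers, then*

$$E\max_{n,n'\in J}|U_{k,t}(n)-U_{k,t}(n')|\le C(|J|2^{-k})^{1/2}.$$

(ii) *Under $Q$, the steps $V_k(n)-V_{k+1}(n)$ are independent. They have mean $O(2^{-k})$, variance $2\log2+O(2^{-k})$, and Kolmogorov distance $O(2^{-k/2})$ from $N(0,2\log2)$.*

*Proof.* (i) Divide the factors of $U_{k,t}(n)$ into those with $i>\min J$, those with $j<\max J$, and the rest. These classes are disjoint because $|J|\le2^k$. The first product is a martingale in $n$, the second is a reversed martingale, and the third does not depend on $n$. The three are independent and have mean 1. The first two have second moments at most $\exp(2|J|2^{-k})$. Apply Doob's $L^2$ inequality to them.

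(ii) Put $L=2^k$ and $a=(d\vee L)/2$. Under $Q$, $U_{k,k+1}(n)$ is a product over $d<2L$ of independent factors, each being $L/a$ times a $\beta(a+1,L-a)$ variable. With $\psi$ the digamma function, the logarithm of such a factor has mean and variance

$$\psi(a+1)-\psi(L+1)+\log\frac La=\frac1{2a}-\frac1{2L}+O(L^{-2}),$$

$$\psi'(a+1)-\psi'(L+1)=\frac1a-\frac1L+O(L^{-2}).$$

Its fourth cumulant is $O(L^{-3})$, so its third absolute central moment is $O(L^{-3/2})$. The means sum to $\log2+O(1/L)$ and the variances to $2\log2+O(1/L)$. Apply the Berry–Esseen theorem, as in [18, Theorem 5.3]. ∎

Define the normalized tail

$$F_t(y)=2^{\nu(t)}e^yP\Big(\max_{1\le n\le w(t)}U_t(n)>2^te^y\Big).$$

From $EU_t=1$ and (4.3),

$$\int F_t\le1,\qquad F_t(y)\le\min(1,\ 2^{\nu(t)}e^y,\ 2^te^{-y}). \tag{4.4}$$

Since $e^{-y}F_t(y)$ is nonincreasing, the total variation of $F_t$ is at most $2\int F_t\le2$.

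Let $K_T(x,z)$ be the transition density, at time $T$, of standard Brownian motion killed at 0. It vanishes unless $x,z>0$. For $x,z>0$, the reflection principle gives

$$e^{-(x^2+z^2)/2T}\le\frac{K_T(x,z)}{\sqrt{2/\pi}\,T^{-3/2}xz}\le1,\qquad \int xK_T(x,z)\,dx=z,\qquad \int K_T(x,z)\,dx\le\frac z{\sqrt T}. \tag{4.5}$$

**LEMMA 4.2.** *Fix $0<\alpha<\frac12$. Let $\ell$ be an integer with $t^\alpha\le\ell\le t^{1/2}$. Put $T=2(t-\ell)\log2$ and*

$$H^\pm(y)=\int K_T(y\pm2\Delta,z\pm2\Delta)F_\ell(z)\,dz.$$

*Then (4.1) holds with $\Lambda^\pm=\sum_jm_jH^\pm(y_j)$. Moreover, uniformly in $y$,*

$$H^-(y)-\epsilon_*\le F_t(y)\le H^+(y)+\epsilon_*. \tag{4.6}$$

*Proof.* Note that $0\le H^-\le H^+\le1$.

(1) *Subdivision.* In each window, place as many intervals $J$ of length $w(\ell)$ as possible, each followed by a gap of length $2^{\ell-2\nu(\ell)}$. The uncovered fraction is negligible. Let $n_J$ be the first point of $J$, let $y_J$ be the level of its window, and put $Y_J=\max_JU_\ell$.

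By Lemma 4.1(i) and $EY_J\le w(\ell)$, there is a negligible $\varepsilon$ such that

$$E\Big|\max_{I_j}U_t-\max_{J\subset I_j}Y_JU_{\ell,t}(n_J)\Big|\le\varepsilon^2w(t).$$

Outside an event of probability $\varepsilon m$, the event $\mathcal E$ therefore lies between the two unions $\bigcup_JA_J$ given by

$$A_J=\{Y_JU_{\ell,t}(n_J)>2^te^{y_J+\eta}\},\qquad \eta=\log(1\pm\varepsilon).$$

Fix either value of $\eta$, and put

$$A_J^\pm=A_J\cap\{V_k(n_J)\le y_J\pm\Delta\ \text{ for }\ell\le k\le t\}.$$

(2) *Crossing the upper barrier.* A window is covered by $2^{t-k}$ intervals of length $2^k$. On each of them $E\max U_{k,t}\le C$, by Lemma 4.1(i). Markov's inequality gives

$$P\Big(\bigcup_J(A_J\setminus A_J^+)\Big)\le Cte^{-\Delta}\sum_je^{-y_j}\le\epsilon_*m.$$

(3) *First moments.* Conditioning on the scales above $\ell$, we find

$$P(A_J^\pm)=w(\ell)2^{-t}e^{-y_J-\eta}\,E_Q\big[F_\ell(y_J+\eta-V_\ell);\ V_k\le y_J\pm\Delta,\ \ell\le k\le t\big].$$

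As a function of any one step, the integrand has total variation at most 3. By Lemma 4.1(ii), replacing all steps by $N(0,2\log2)$ variables changes the expectation by $O(2^{-\ell/2})$. Removing $\eta$ then changes it by $O(|\eta|)$.

Embed the normal walk in a Brownian motion. The probability of an oscillation larger than $\Delta$ during some step is negligible. Summing over $J$, we obtain

$$\Lambda^--\epsilon_*m\le\sum_JP(A_J^-)\le\sum_JP(A_J^+)\le\Lambda^++\epsilon_*m.$$

(4) *Pairs.* Call $J$ and $J'$ neighbours if $|n_J-n_{J'}|<2^{t+1}$. The event $A_J^-$ is independent of the family of events attached to its non-neighbours.

For distinct neighbours, let $k$ be the largest integer in $[\ell,t]$ with $2^k\le|n_J-n_{J'}|$. If there is none, put $k=\ell$. The scales between $\ell$ and $k$ are independent at the two points, so

$$E\big[U_{\ell,t}(n_J)U_{\ell,t}(n_{J'});\ V_k(n_{J'})\le y_{J'}-\Delta\big]\le2^{t-k}e^{y_{J'}-\Delta}.$$

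Because of the gaps, (4.3) and Schwarz's inequality give $EY_JY_{J'}\le w(\ell)^216^{\nu(\ell)}$. By Markov's inequality,

$$P(A_J^-\cap A_{J'}^-)\le Cw(\ell)^216^{\nu(\ell)}2^{-t-k}e^{-y_J-\Delta}.$$

For each $J$ and $k$ there are at most $C2^k/w(\ell)$ choices of $J'$. Hence the sum $b_2$ of these probabilities over distinct neighbours is at most $Ct16^{\nu(\ell)}e^{-\Delta}m\le\epsilon_*m$.

The event $A_{J'}^-$ is empty unless $y_{J'}\ge\Delta$, so $P(A_{J'}^-)\le Cw(\ell)2^{-t}e^{-\Delta}$. Hence the sum $b_1$ of $P(A_J^-)P(A_{J'}^-)$ over neighbours, including $J=J'$, is also at most $\epsilon_*m$.

(5) *Poisson approximation.* Put $\mu=\sum P(A_J^-)$. The Chen–Stein bound [2, Theorem 1] states that

$$\Big|P\Big(\bigcup A_J^-\Big)-(1-e^{-\mu})\Big|\le b_1+b_2.$$

By steps (2) and (3), $P(\bigcup A_J)$ exceeds $P(\bigcup A_J^-)$ by at most $\Lambda^+-\mu+\epsilon_*m$. The function $1-e^{-\mu}-\mu$ is decreasing and 1-Lipschitz, so (4.1) follows.

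For a single window, $F_t(y)=P(\mathcal E)/m$. Since $H^-(y)=0$ for $y\le2\Delta$, we have $(\Lambda^-)^2\le e^{-2\Delta}m$. This gives (4.6). ∎

**LEMMA 4.3.** *There is a constant $C_0\ge1$ such that $F_t(\sqrt t)\ge t^{-C_0}$ for large $t$.*

*Proof.* Put $y=\sqrt t$, $l=\lceil10\log_2t\rceil$ and

$$A_n=\{V_0(n)>y,\ V_k(n)\le y+3l\text{ for all }k\}.$$

Consider the event that $V_k\le y+2l$ for $k\ge l$ and $V_l>y+l$. By (4.5), it has probability at least $c/t$ for the normal walk. Passing to the true steps under $Q$, as in step (3) above, costs $O(t^{-5})$. By Kolmogorov's inequality, the last $l$ steps stay within distance $l$ of their starting point with probability at least $\frac12$. Thus $Q(A_n)\ge c/t$, and

$$P(A_n)\ge ct^{-1}e^{-3l}\,2^{-t}e^{-y}.$$

If $2^k\le|n-n'|<2^{k+1}$, the argument of step (4) gives $P(A_n\cap A_{n'})\le2^{-t-k}e^{3l-y}$. Summing over one window,

$$\sum_{n'}P(A_n\cap A_{n'})\le Cte^{3l}\,2^{-t}e^{-y}.$$

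The lemma follows from $P(\bigcup A_n)\ge(\sum P(A_n))^2/\sum P(A_n\cap A_{n'})$. ∎

*Proof of Theorem 4.1.* Put $a_t=\int y_+F_t(y)\,dy$ and $a_t'=\int F_t$. By (4.4), the range $|y|>t$ contributes negligibly to both, and $a_t\le t+1$.

Integrate (4.6) over $|y|\le t$ against $(y\pm2\Delta)_+$ and against 1. The integral of $yH^-(y)$ over $y>t$ is negligible, by (4.4) for $F_\ell$ and the Gaussian tail of $K_T$. Hence (4.5) gives

$$\int(z-2\Delta)_+F_\ell(z)\,dz-\epsilon_*\le a_t\le\int(z+2\Delta)_+F_\ell(z)\,dz+\epsilon_*, \tag{4.7}$$

$$a_t'\le Ct^{-1/2}(a_\ell+2\Delta)+\epsilon_*.$$

With $\ell=\lceil t^{1/8}\rceil$, the last inequality shows that $a_t'\le Ct^{-3/8}$. Inserting this bound for $a_\ell'$ in (4.7), we get

$$|a_t-a_\ell|\le C\ell^{-1/3}\qquad(\ell^2\le t\le\ell^4).$$

Apply this along $\ell,\ell^2,\ell^4,\dots$. It follows that $a_t$ has a finite limit $a_*$, and that $|a_t-a_*|\le Ct^{-1/3}$.

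To see that $a_*>0$, take $\ell=\lceil t^\alpha\rceil$ with $\alpha=1/(4C_0)$. By Lemma 4.3, $F_\ell\ge e^{-1}\ell^{-C_0}$ on $[\sqrt\ell-1,\sqrt\ell]$. The left inequality in (4.7) then gives $a_t\ge ct^{-1/4}$. If $a_*$ were zero, we should have $a_t\le Ct^{-1/3}$, a contradiction.

Finally, use Lemma 4.2 with $\ell=\lceil t^{1/4}\rceil$. Both integrals in (4.7) tend to $a_*$, and the range $z>\ell$ contributes negligibly. The first estimate in (4.5) gives (4.2), with $c_*=a_*/(2\sqrt\pi)$. ∎

## 5. The Mixing Variable

Fix $0\le u_0<\delta<1$, and in this section restrict the noise to $u>u_0$. The case $u_0=0$ is that of Section 2. In every case $\sigma_s^2(x)=2s+O(1)$ on $[\delta,1]$. Put

$$Z_r(\theta)=\int_\delta^1(B_r(x)+\theta)_+M_r(x)\,dx.$$

**THEOREM 5.1.** *Let $\theta=\theta(r)$ satisfy $|\theta|\le r^{1/5}$.*

(i) *$Z_r(\theta)$ converges in probability to a variable $Z_\delta$ that does not depend on the choice of $\theta$. Almost surely $0<Z_\delta<\infty$.*

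(ii) *There is a constant $\lambda_0$ such that, for large $r$ and $\lambda_0\le\lambda\le\exp(r^{1/5})$,*

$$c\,\frac{\log\lambda}\lambda\le E\min\Big(1,\frac{Z_r(\theta)}\lambda\Big)\le C\,\frac{\log\lambda}\lambda.$$

*Proof.* Let $\mathcal G_s$ be generated by the noise on $v-u\ge e^{-s}$, and let $dQ_x=M_s(x)\,dP$ on $\mathcal G_s$. Under $Q_x$, the process $B_s(x)$ is a standard Brownian motion observed at time $\sigma_s^2(x)$. The factorization in Lemma 4.1(i) applies to $M_s$ as well. For an interval $J$ of length at most $e^{-s}$, it gives

$$E\sup_{x,x'\in J}|M_s(x)-M_s(x')|\le C(|J|e^s)^{1/2}. \tag{5.1}$$

(1) *Truncation.* Let $\varphi(s)=2\log(1+s)$ and $a\ge2$. Let $S_s^\pm(x)$ be the event that $a\pm\varphi+B(x)$ is positive throughout $[0,s]$. Put

$$f_s^\pm(x)=(a\pm\varphi(s)+B_s(x))M_s(x)1_{S_s^\pm(x)},\qquad X_s^\pm=\int_\delta^1f_s^\pm(x)\,dx.$$

The reflection principle gives

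$$Q_x(S_s^\pm(x))\le\min\{1,\ C(a+\varphi(s))/\sqrt s\}. \tag{5.2}$$

Optional stopping under $Q_x$ shows that, under $P$, $f^+$ is a submartingale and $f^-$ a supermartingale. It also gives

$$Ef_r^\pm(x)=E_{Q_x}(a+B_0)_+\pm\int_0^r\varphi'(s)Q_x(S_s^\pm(x))\,ds=a+O(\log a). \tag{5.3}$$

Let $\Omega_a$ be the event that $S_s^+(x)$ holds for all $s$ and $x$. A failure at a time $s\in[k-1,k]$ forces $M_s(x)\ge ck^2e^{k+a}$. Cover $[\delta,1]$ by $O(e^k)$ intervals $J$ of length $e^{-k}$. Apply Doob's inequality to the submartingales $\sup_JM_s$, using (5.1). Summation over $k$ gives

$$P(\Omega_a^c)\le Ce^{-a}. \tag{5.4}$$

For $a\le r^{1/5}$, put $R=(|\theta|+a+\varphi(r))\int_\delta^1M_r1_{S_r^+}\,dx$. By (5.2), $ER\le Cr^{-1/10}$. Moreover,

$$|Z_r(\theta)-X_r^+|\le R\ \text{ on }\Omega_a,\qquad Z_r(\theta)\ge X_r^--R\ \text{ everywhere}. \tag{5.5}$$

For fixed $a$, the submartingale $X^+$ is bounded in $L^1$, so it converges. With (5.4) and (5.5), this proves the convergence in (i) to a finite limit. The same estimates show that $\int_\delta^1M_r\,dx\to0$ in probability.

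(2) *Second moment.* Let $k=\min(r,-\log|x-x'|)$. Between times $k$ and $r$, the increments at $x$ and $x'$ are independent of each other and of $\mathcal G_k$. Hence

$$Ef_r^-(x)f_r^-(x')\le Ef_k^-(x)f_k^-(x')\le\sup_xEf_k^-(x)^2.$$

With $z=a-\varphi(k)+B_k$, we have $M_k\le Ce^{k+a-\varphi(k)-z}$. Since $z^2e^{-z}$ is bounded for $z>0$,

$$Ef_k^-(x)^2=E_{Q_x}[z^2M_k;\,S_k^-]\le Ce^{k+a}(1+k)^{-2}.$$

Integration in $x$ and $x'$ gives $E(X_r^-)^2\le Ce^a$.

(3) *Proof of (ii).* Take $a=\log\lambda$. The upper bound follows from (5.3)–(5.5). For the lower bound, use $\min(1,z)\ge z-z^2$ to get

$$E\min\Big(1,\frac{Z_r(\theta)}\lambda\Big)\ge\frac{EX_r^--ER}\lambda-\frac{Ce^a}{\lambda^2}\ge\frac{(1-\delta)a-C\log a}\lambda.$$

(4) *Positivity.* By (ii), $P(Z_\delta>0)>0$. Choose a sequence of $r$ along which $Z_r(0)\to Z_\delta$ and $\int_\delta^1M_r\,dx\to0$ almost surely. For fixed $s$, the functions $B_s$ and $\log M_s$ are bounded on $[\delta,1]$. Thus, up to a null set, $Z_\delta=0$ exactly when

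$$\int_\delta^1(B_r-B_s)_+\,(M_r/M_s)\,dx\to0$$

along this sequence. This event is independent of $\mathcal G_s$. Kolmogorov's zero–one law gives $P(Z_\delta=0)=0$. ∎

## 6. Proofs of the Limit Theorems

Put $\omega_N=N\tau^{-3/2}$, and let $t$ and $r$ be as in (3.2).

**LEMMA 6.1.** *Fix $0\le u_0<\delta<1$, and form $\widetilde W_n$ from the noise on $u>u_0$. Let*

$$\pi_N(\lambda)=P\Big(\max_{\delta N<n\le N}\widetilde W_n>\lambda\omega_N\Big).$$

*For fixed $\lambda>0$, $\pi_N(\lambda)\to1-Ee^{-c_*Z_\delta/\lambda}$. There is a constant $\lambda_1$ such that, for large $N$,*

$$c\,\frac{\log\lambda}\lambda\le\pi_N(\lambda)\le C\,\frac{\log\lambda}\lambda\qquad(\lambda_1\le\lambda\le\tau^3). \tag{6.1}$$

*When $u_0=0$, both statements also hold for $W_n$.*

*Proof.* Suppose each variable is altered by a negligible amount in $L^1$, uniformly in $n$. By Markov's inequality, the maximum then changes by at most $\epsilon_*\omega_N$, outside an event of negligible probability. This affects neither statement. The last assertion therefore follows from Theorem 3.1.

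Divide $(\delta N,N]$ into windows of length $w(t)$. The fewer than $w(t)$ remaining points may be discarded, again by Markov's inequality. By (5.1), we may replace $M_r(n/N)$ on the $j$th window by its value $M_r(x_j)$ at the first point. Condition on the noise and apply Theorem 4.1, with

$$y_j=\log\frac{\lambda\omega_N}{2^tM_r(x_j)}=B_r(x_j)+O(\log\tau),\qquad m_j=\frac{\tau^{3/2}}\lambda\,\frac{w(t)}N\,M_r(x_j).$$

The term $\epsilon_*m$ has negligible mean. The terms of (4.2) with $B_r(x_j)>r$ also have negligible total mean, since $B_r(x)$ is $N(0,2r+O(1))$ under $Q_x$. All other terms satisfy $y_j\le t^{1/4}$.

Next, let $|x-x'|\le\varepsilon e^{-r}$ with $\varepsilon\le1$. Under $Q_x$, both $\log(M_r(x')/M_r(x))$ and $B_r(x')-B_r(x)$ are normal, with mean and variance $O(\varepsilon)$. Hence the values of $(B_r\pm3\Delta)_+M_r$ at $x$ and $x'$ differ by $O(\sqrt{\varepsilon r})$ in $L^1$. Taking $\varepsilon=2^{-\nu(t)}$, we may replace the sums in (4.2) by integrals. This gives

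$$\frac{c_*-o(1)}\lambda Z_r(-3\Delta)-R\le\Lambda^-\le\Lambda^+\le\frac{c_*+o(1)}\lambda Z_r(3\Delta)+R,$$

where $R\ge0$ has negligible mean.

For fixed $\lambda$, Theorem 5.1(i) shows that both $\Lambda^\pm$ tend to $c_*Z_\delta/\lambda$ in probability. The limit follows from (4.1) and bounded convergence.

By (4.1), the conditional probability also lies between $\frac12\min(1,\Lambda^-)-\epsilon_*m$ and $\min(1,\Lambda^+)+\epsilon_*m$. Theorem 5.1(ii) now gives (6.1). ∎

*Proof of Theorem 2.1.* Take $u_0=0$. The variables $Z_\delta$ increase as $\delta\downarrow0$, so $Z$ exists and is positive. It remains to control the indices $n\le\delta N$.

Since $EW_n=1$, the indices $n\le N/\tau^2$ produce a value above $\lambda\omega_N$ with probability at most $\lambda^{-1}\tau^{-1/2}$. Cover the other indices by the blocks $(N_k/3,N_k]$, where $N_k=\lceil2^{-k}N\rceil$ and $2^k\le\tau^2$. By (6.1), when $2^k\lambda$ is large enough, the $k$th block produces such a value with probability at most

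$$C\log(2^k\lambda)/(2^k\lambda).$$

The sum of these bounds over the blocks meeting $[1,\delta N]$ tends to zero with $\delta$, uniformly in $N$. The stated limit therefore follows from Lemma 6.1.

The sum over all blocks tends to zero as $\lambda\to\infty$. Hence $Ee^{-c_*Z/\lambda}\to1$, and $Z<\infty$ almost surely. ∎

*Proof of Theorem 2.2.* Take $N=2^j$. By monotonicity, (2.3) converges exactly when $\sum_jq_j$ does, where

$$q_j=\frac{\log j}{j\,h(2^j)}.$$

(i) *The series converges.* Replacing $h(n)$ by $\min(h(n),\log n)$ preserves convergence and enlarges the event, so we may assume $h(n)\le\log n$. If the inequality of the theorem holds for some $n\in(N/2,N]$, then $W_n>\lambda\omega_N$ with $\lambda=\tau h(N/2)/2$. By (6.1), this has probability at most $Cq_{j-1}$. Apply the Borel–Cantelli lemma.

(ii) *The series diverges.* The indices $j$ with $h(2^j)>j$ contribute a finite sum, and we consider only the others. Put $\lambda_j=2\tau h(N)$ and

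$$A_j=\Big\{\max_{3N/4<n\le N}W_n>\lambda_j\omega_N\Big\}\in\mathcal F_N,\qquad p_j=P(A_j\mid\mathcal F_{N/2}).$$

For large $j$, the event $A_j$ implies the inequality of the theorem for some $n\in(3N/4,N]$. By Lévy's conditional Borel–Cantelli lemma, it suffices to prove that $\sum p_j=\infty$ almost surely.

We claim that for every $\eta>0$ there is $c_\eta>0$ such that, for large $j$,

$$P(A_j\cap H)\ge c_\eta q_j\qquad\text{whenever }H\in\mathcal F_{N/2},\ P(H)\ge\eta. \tag{6.2}$$

Use the coupling of Theorem 3.1 with $\delta=3/4$. For $n>3N/4$, write $\widetilde W_n=M'(n/N)W_n'$. Here $W_n'$ is the model formed from the noise on $u>1/2$, and $M'(x)$ is the normalized exponential of $\mathcal W\{u\le1/2,\ v\ge x\}$.

The process $M'$ is positive and continuous on $[3/4,1]$, and its law does not depend on $N$. Choose $K$ with $P(\inf M'<1/K)\le\eta/2$. The variables $W_n'$ involve only model rows after $N/2$. By Theorem 3.1(i), they are independent of the pair $(H,M')$. Therefore

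$$P(A_j\cap H)\ge\frac\eta2\,P\Big(\max_{3N/4<n\le N}W_n'>2K\lambda_j\omega_N\Big)-\epsilon_*.$$

The lower bound in (6.1), with $u_0=1/2$, proves (6.2).

Apply (6.2) to $H=\{p_j<c_\eta q_j\}$. If $P(H)\ge\eta$, we get a contradiction, so $P(p_j<c_\eta q_j)<\eta$ for large $j$.

Suppose now that, for some constant $b$, the event $\Omega=\{\sum p_j\le b\}$ has probability $2\eta>0$. Summing over large $j$,

$$b\ge\sum_jE(p_j;\Omega)\ge\eta c_\eta\sum_jq_j=\infty,$$

which is impossible. Hence $\sum p_j=\infty$ almost surely. ∎
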